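# The Price of a False Threshold in the Accelerated Failure Time Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-threshold accelerated failure time model of Li and Jin, a segmentation is scored by a residual sum of squares whose Kaplan–Meier weights are recomputed in every segment. We determine the penalty that this score needs in order to count the thresholds. If, within each regime, the mean squared error among survivors does not depend on the threshold variable, a multiple of $\log n$ suffices. In every other case a penalty $\lambda_n=o(n)$ is consistent if and only if $\lambda_n/\sqrt n\to\infty$. Thus BIC is inconsistent even for bounded data under light, completely independent censoring. Under smoothness and nondegeneracy conditions it selects at least $(1/3-o(1))\log n$ thresholds per regime. For penalties between a large multiple of $\log n$ and $n^{1/2-c}$, we show that the false thresholds near a true one sit at the vertices of Brownian concave majorants, and that their number is asymptotically Poisson with a mean free of the model.

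## 1. Introduction

The number of breaks in a regression is usually chosen by adding a penalty to the residual sum of squares. With complete data and light-tailed errors, a superfluous break lowers that sum by at most a multiple of $\log n$. This is why the Schwarz criterion works (Yao, 1988), as do its modifications for segmented regression (Liu, Wu and Zidek, 1997). Grønneberg, Hermansen and Hjort (2026) give recent refinements.

Li and Jin (2018) carried multiple thresholds over to the accelerated failure time (AFT) model. They fit each segment by the weighted least squares of Stute (1993), with Kaplan–Meier weights computed from that segment alone, and compare candidate segmentations by BIC. Their consistency theorems do not cover this comparison. Wan et al. (2025) report consistency of a modified Schwarz criterion and of cross-validation in the same model; we know that work only from its summary and do not compare conditions. Ozaki and Ninomiya (2022) derive an AIC for change points in the Cox model. For survival trees, Cui et al. (2022) study the splitting bias caused by covariate-dependent censoring, and Su (2025) studies end-cut preference. We know of no lower bound on the penalty for the Kaplan–Meier weighted criterion.

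This paper asks how much that criterion can be lowered by a cut at which nothing changes. A cut alters the weights as well as the coefficients, and the first effect turns out to dominate. It has order $\sqrt n$ and a random sign. We obtain from this a necessary and sufficient condition on the penalty, and we describe the false thresholds that a smaller penalty selects.

Several ingredients are known. Stratifying a Kaplan–Meier estimator on a prognostic variable changes its influence function (Robins and Rotnitzky, 1992; Murray and Tsiatis, 1996). Criteria that differ at order $\sqrt n$ need penalties beyond that order, as Vuong (1989) and Sin and White (1996) make clear for nonnested models. Here this happens for nested models. Our linearization is a version, uniform over segments, of expansions in Stute (1995) and Bang and Tsiatis (2000), proved through the redistribution algorithm of Efron (1967). The law of the Brownian concave majorant is due to Groeneboom (1983). The main new step is to show that minimizing the criterion amounts locally to maximizing the area under a polygon inscribed in a Brownian path.

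Section 2 defines the estimators and Section 3 states the results. Section 4 gives an example and Section 5 discusses limitations. Proofs are in the Appendix.

Throughout, $|I|$ is the length of an interval and $\sharp\pi$ the size of a set. Positive constants $c$ and $K$ may change from line to line, and "whp" means with probability tending to one.

## 2. Penalized segmentation under the AFT model

Let $(Z_i,X_i,\varepsilon_i,C_i)$, $i=1,\dots,n$, be i.i.d., with $X_i\in\mathbb R^p$. The log failure times are

$$T_i=X_i^\top\beta_j^*+\varepsilon_i\quad\text{if } Z_i\in J_j=(a_{j-1},a_j],\qquad j=1,\dots,s+1, \tag{2.1}$$

where $s\ge0$. We observe $Z_i$, $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. The variable $Z$ is continuous. Segmentations depend only on its ranks, so we take it uniform on $(0,1]$, with $a_0=0$ and $a_{s+1}=1$. The $J_j$ are the *regimes*, and $\pi^*=\{a_1,\dots,a_s\}$.

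### 2.1. The criterion

For an interval $I$, write $i\in I$ when $Z_i\in I$. Order its $n_I$ observations by $Y$ and give the $l$th the weight

$$W^I_{[l]}=\frac{n_I\,\delta_{[l]}}{n_I-l+1}\prod_{k<l}\Big(\frac{n_I-k}{n_I-k+1}\Big)^{\delta_{[k]}}.$$

Put $Q(I)=\min_\beta\sum_{i\in I}W_i^I(Y_i-X_i^\top\beta)^2$. A segmentation is a finite set $\pi\subset(0,1)$ of *cuts*, and $Q(\pi)$ is the sum of $Q(I)$ over its segments.

Fix integers $k_n$ with $s<k_n\le\sqrt n$, and call $\pi$ admissible if $\sharp\pi\le k_n$. For $\lambda_n>0$, let $\hat\pi$ be any admissible minimizer of

$$Q(\pi)+\lambda_n\,\sharp\pi, \tag{2.2}$$

and let $\hat s=\sharp\hat\pi$. The criterion in Section 2.3 of Li and Jin (2018) is

$$\mathrm{BIC}(\pi)=n\log\{Q(\pi)/n\}+q(\sharp\pi+1)\log n. \tag{2.3}$$

We allow any constant $q>0$, and write $\hat s_{\rm BIC}$ for the size of an admissible minimizer.

### 2.2. The gain from a false threshold

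Let $x<y<z$ lie in the closure of one regime, and put $I=(x,z]$, $I_1=(x,y]$, $I_2=(y,z]$. The gain from cutting at $y$ is

$$\Delta(x,y,z)=Q(I)-Q(I_1)-Q(I_2).$$

Let $G$ be the distribution function of $C$, let $\bar G=1-G$, and let $U$ be the essential supremum of $T$. Define

$$P_I(t)=P(Z\in I,T\ge t),\qquad e_I(t)=E(\varepsilon^2\mid Z\in I,T\ge t),\qquad d\nu(t)=1\{t\le U\}\frac{dG(t)}{\bar G(t)^2},$$

$$\sigma^2(x,y,z)=\int\frac{P_{I_1}P_{I_2}}{P_I}\,(e_{I_1}-e_{I_2})^2\,d\nu . \tag{2.4}$$

The value of $e_I$ where $P_I=0$ is immaterial. We call the model *neutral* if $\sigma^2(a_{j-1},y,a_j)=0$ for all $j$ and $y$.

### 2.3. Remarks

The model is neutral if there is no censoring, or if $Z$ is independent of $(X,\varepsilon)$. In the simulations and data analysis of Li and Jin, however, $Z$ is a regressor. The errors compatible with survival to time $t$ then vary with $Z$, and neutrality is not to be expected.

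The *pooled* criterion is (2.2) with $W_i^I$ replaced by $W_i^{(0,1]}$, so that the weights are computed only once.

## 3. Asymptotic theory

Let $\beta^*(z)=\beta_j^*$ on $J_j$, and let $d(I)=\min_\beta E[\{X^\top(\beta^*(Z)-\beta)\}^2;Z\in I]$. We assume the following.

- **(A1)** $X$ and $\varepsilon$ are bounded, $E(\varepsilon\mid X,Z)=0$ and $E\varepsilon^2>0$.
- **(A2)** $C$ is independent of $(Z,X,\varepsilon)$, $G$ is continuous, and $\bar G(U)>0$.
- **(A3)** For all intervals $I$ and vectors $\beta$, $(X^\top\beta)^2\le K E\{(X^\top\beta)^2\mid Z\in I\}$ almost surely on $\{Z\in I\}$. Also $d((x,z])\ge c\min(a_j-x,z-a_j)$ whenever $0\le x<a_j<z\le1$.

Conditions (A1) and (A2) exclude the familiar tail problems of Kaplan–Meier integrals. Condition (A3) bounds leverage and makes each threshold a jump. It allows $Z$ to be a regressor.

**Theorem 3.1.** *Assume (A1)–(A3). All triples below lie in the closure of one regime.*

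1. *For a fixed triple, $n^{-1/2}\Delta(x,y,z)\to N(0,\sigma^2(x,y,z))$ in distribution.*
2. *$\sup_{x<y<z}|\Delta(x,y,z)|=O_p(\sqrt n)$.*
3. *If the model is neutral, this supremum is at most $K\log n$ whp.*

Below, $K_0\ge1$ is a sufficiently large constant depending only on the model.

**Theorem 3.2.** *Assume (A1)–(A3) and $\lambda_n=o(n)$.*

1. *If the model is not neutral, then $P(\hat s=s)\to1$ if and only if $\lambda_n/\sqrt n\to\infty$.*
2. *If the model is neutral, or if the pooled criterion is used, then $P(\hat s=s)\to1$ whenever $\lambda_n\ge K_0\log n$.*

To describe what a smaller penalty selects, we need two more conditions. Put $S(t|z)=P(T\ge t\mid Z=z)$ and $e(t|z)=E(\varepsilon^2\mid Z=z,T\ge t)$. The regimes have $2(s+1)$ *ends*, each threshold being counted once from either side. Values at an end are limits from within its regime.

- **(A4)** On each regime, $S(t|z)$ and $e(t|z)$ have bounded versions that are Lipschitz in $z$, uniformly in $t$. For each end $a$ there is a bounded function $\dot e_a$ with the following property. The Lipschitz constant $\omega_\rho(t)$ of $z\mapsto e(t|z)-z\dot e_a(t)$, on the part of the regime within $\rho$ of $a$, satisfies $\int\omega_\rho^2\,d\nu\le K\rho^\alpha$ for a fixed $\alpha\in(0,1/2]$.
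- **(A5)** With $\|f\|_a^2=\int f(t)^2S(t|a)\,d\nu(t)$, we have $\|\dot e_a\|_a>0$. Also $\|e_I-e(\cdot|a)\|_a>0$ for every subinterval $I$ of the regime with endpoint $a$.

Define

$$h_n=\big\{\max(\lambda_n,\log n)^2/n\big\}^{1/3},\qquad \Theta_n=\exp\{(\log\log n)^2\}.$$

For an end $a$, let $\mathcal D_a$ be the set of distances from $a$ to the cuts of $\hat\pi$ in its regime.

**Theorem 3.3.** *Assume (A1)–(A5), and $h_n\le n^{-b_0}$ for some $b_0>0$.*

1. *For every $\epsilon>0$, whp $\hat s\ge\min\{k_n,\ (s+1-\epsilon)\log(1/h_n)\}$.*
2. *Let $\lambda_n\ge K_0\log n$, $k_n=\lfloor\sqrt n\rfloor$ and $0<b<b_0$. There is a sequence $\epsilon_n\to0$, and for each $n$ a coupling with independent standard Brownian motions $B_a$ on $[0,\infty)$, such that the following holds whp. Every vertex $v\in[h_n\Theta_n,n^{-b}]$ of the least concave majorant of $B_a$ has exactly one point of $\mathcal D_a$ within $\epsilon_nv$ of it. Every point of $\mathcal D_a$ in that range is within $\epsilon_nv$ of some vertex $v$.*
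3. *In the setting of (2), there are independent Poisson variables $\Pi_a$ such that*

$$\sharp(\mathcal D_a\cap[0,n^{-b}])=\Pi_a+O_p\{(\log\log n)^2\},\qquad E\Pi_a=\frac16\log\frac{n^{1-3b}}{\lambda_n^2}.$$

*In particular these counts are asymptotically independent and normal, with centering and variance $E\Pi_a$.*

With a penalty $K_0\log n$, each true threshold is therefore surrounded by about $(1/3-b)\log n$ false ones within distance $n^{-b}$. This number does not depend on the design, the errors, the censoring law or the size of the jump. The same accumulation occurs at $0$ and $1$, even when $s=0$.

**Corollary 3.4.** *Under (A1)–(A3), if the model is not neutral, then $\limsup P(\hat s_{\rm BIC}=s)\le1/2$. Under (A1)–(A5), for every $\epsilon>0$, whp*

$$\hat s_{\rm BIC}\ge\min\Big\{k_n,\ \Big(\frac{s+1}{3}-\epsilon\Big)\log n\Big\}.$$

*In particular, given a fixed upper bound exceeding $s$, BIC selects that bound whp.*

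## 4. An example

Let $X=(1,Z)^\top$, let $\varepsilon$ be uniform on $[-1,1]$, and let $C$ be normal, with $Z,\varepsilon,C$ independent. Suppose that the piecewise linear mean $m(z)=E(T\mid Z=z)$ jumps at each threshold and has nonzero slope in each regime. The censoring rate can be arbitrarily small.

Conditions (A1) and (A2) are clear. The first part of (A3) holds with $K=4$. For the second part, $d((a_j-u,a_j+u])/u$ has a positive limit as $u\downarrow0$, because a step function is not affine, and $d(I)$ increases with $I$.

We have $e(t|z)=k(t-m(z))$, where $k(u)=(1+u+u^2)/3$ on $[-1,1]$ and $k$ is extended continuously by constants. Take $\dot e_a(t)=-m'(a)k'(t-m(a))$. Then $\omega_\rho\le K\rho$ outside a set of $\nu$-measure $O(\rho)$, and $\omega_\rho\le K$ on that set. This gives (A4), and clearly $\|\dot e_a\|_a>0$.

For the rest of (A5), let $I$ have endpoint $a$. If $m>m(a)$ inside $I$, then $e_I(t)<e(t|a)$ for $t$ just below $m(a)+1$. If $m<m(a)$ inside $I$, then $e_I(t)<1/3=e(t|a)$ for $t$ just above $\inf_I m-1$, because $k<1/3$ on $(-1,0)$.

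Thus (A1)–(A5) hold and BIC fails with probability tending to one. If instead all slopes are zero, the model is neutral.

## 5. Discussion

These results do not contradict the theorems of Li and Jin. Their splitting stage keeps its block weights fixed, and their algorithm applies BIC only to a short list of candidates. The reweighting effect also dominates only once $\sigma\sqrt n$ exceeds $qE(\varepsilon^2)\log n$, which may need samples much larger than those they simulated. We have not studied finite samples.

Pooling the weights removes the problem under (A2). It is not a valid remedy when the censoring law varies with $Z$.

We do not treat unbounded errors or identify the best $K_0$. Theorem 3.3 gives the asymptotic count near the ends of the regimes, but for the total number of cuts we prove only a lower bound.

## Appendix A: Martingale representation of the criterion

We write "w.o.p." for probability $1-O(n^{-20})$. Such bounds hold simultaneously whp over any nonrandom family of size $O(n^{10})$. We use Bernstein's inequality and its martingale form (Freedman, 1975; van de Geer, 1995): a martingale started at zero, with jumps at most $u$ and predictable variation at most $V$, stays within $K(\sqrt{V\log n}+u\log n)$ of zero w.o.p.

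Put $\Lambda=-\log\bar G$, $N_i(t)=1\{Y_i\le t,\delta_i=0\}$ and

$$dM_i(t)=\{dN_i(t)-1\{Y_i\ge t\}\,d\Lambda(t)\}/\bar G(t).$$

Use the filtration in which all $(Z_i,X_i,\varepsilon_i)$ are known initially and censoring times are revealed as they occur. The $M_i$ are orthogonal martingales with uniformly bounded total variation, and $\int dM_i=1-\delta_i/\bar G(Y_i)$.

For bounded nonrandom $g$, put

$$\mathbb M(g)=\sum_i\int g(Z_i,t)\,dM_i(t),\qquad \|g\|^2=\iint g(u,t)^2S(t|u)\,du\,d\nu(t).$$

The summands are i.i.d., bounded and centered, with variance $\|g\|^2$. Hence w.o.p.

$$|\mathbb M(g)|\le K\|g\|\sqrt{n\log n}+K\log n. \tag{A.1}$$

**Lemma A.1.** *Let $\varphi_i=\varphi(Z_i,X_i,\varepsilon_i)$, with $|\varphi|\le1$ on $\{Z\in I\}$, and let $\bar\varphi(t)=E(\varphi\mid Z\in I,T\ge t)$. With constants independent of $I$ and $\varphi$, w.o.p.*

$$\sum_{i\in I}W_i^I\varphi_i=\sum_{i\in I}\Big\{\varphi_i+\int(\bar\varphi(t)-\varphi_i)\,dM_i(t)\Big\}+O(\log n). \tag{A.2}$$

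*Proof.* The weights arise as follows. Give each subject in $I$ mass one. When a subject is censored, share its mass equally among the others at risk, or discard it if there are none. The final masses are the $W_i^I$.

Let $R(t)=\sharp\{i\in I:Y_i\ge t\}$. Just before $t$, each subject at risk has mass

$$w(t)=\prod_{j\in I:\ \delta_j=0,\ Y_j<t}\frac{R(Y_j)}{R(Y_j)-1}.$$

Put $\psi(t)=nP_I(t)$, and let $K_1$ be a large constant. If $n|I|<K_1\log n$, then $n_I=O(\log n)$ w.o.p. and (A.2) is trivial. Otherwise let $\tau=\sup\{t:\psi(t)\ge K_1\log n\}$, so that $\psi(\tau+)\le K_1\log n\le\psi(\tau)$.

Let $\hat\varphi(t)$ be the average of $\varphi_i$ over the risk set. Apply Bernstein's inequality to the risk-set sums of $1$, $\varphi^+$ and $\varphi^-$, and to their right limits, at the $k/n$ quantiles of $Y$. Interpolate by monotonicity. For large $K_1$ this gives, w.o.p. for all $t\le\tau$,

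$$c\psi(t)\le R(t)\le K\psi(t),\qquad |\hat\varphi(t)-\bar\varphi(t)|\le K\sqrt{\log n/\psi(t)}. \tag{A.3}$$

In the martingales below, we multiply each integrand by the predictable indicator that the bounds already obtained hold at that time. This changes nothing w.o.p.

With $N=\sum_{i\in I}N_i$,

$$\log\{w(t)\bar G(t)\}=\int_{(-\infty,t)}\log\frac R{R-1}\,(dN-R\,d\Lambda)+\int_{-\infty}^tO(1/R)\,d\Lambda .$$

Up to a fixed time $t_0\le\tau$, the jumps and the predictable variation of the martingale are both at most $K/\psi(t_0)$. Apply the martingale inequality at the $O(\log n)$ times $\sup\{t:\psi(t)\ge2^kK_1\log n\}$. We obtain w.o.p.

$$|w(t)\bar G(t)-1|\le K\sqrt{\log n/\psi(t)},\qquad t\le\tau. \tag{A.4}$$

Censoring subject $j$ at $t\le\tau$ changes the mass-weighted sum of the $\varphi_i$ by

$$H_j(t)=w(t)\frac{R(t)}{R(t)-1}\{\hat\varphi(t)-\varphi_j\}.$$

The $H_j(t)$ sum to zero over the risk set. The total change up to $\tau$ is therefore $\sum_{j\in I}\int^\tau H_j\bar G\,dM_j$.

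By (A.3) and (A.4), $|H_j\bar G-(\bar\varphi-\varphi_j)|\le K\sqrt{\log n/\psi}$. Replacing $H_j\bar G$ by $\bar\varphi-\varphi_j$ thus leaves a martingale error with bounded jumps and predictable variation at most $K\int^\tau(R/\psi)\log n\,d\Lambda\le K\log n$. This error is $O(\log n)$ w.o.p.

After $\tau$, w.o.p. only $O(\log n)$ subjects remain, each with bounded mass. The remaining changes on both sides of (A.2) are therefore $O(\log n)$. ∎

Extend the summands in (A.2) by zero outside $I$. They have mean $E(\varphi;Z\in I)$ and, by Jensen's inequality, second moment at most $KE(\varphi^2;Z\in I)$. So w.o.p.

$$\sum_{i\in I}W_i^I\varphi_i=nE(\varphi;Z\in I)+O\Big(\sqrt{nE(\varphi^2;Z\in I)\log n}+\log n\Big). \tag{A.5}$$

Applying this to the interval $(0,1]$ and the function $\varphi1\{Z\in I\}$ shows that (A.5) also holds with pooled weights.

**Lemma A.2.** *Put $\zeta_i=\delta_i\varepsilon_i^2/\bar G(Y_i)$ and $\Xi(I)=\sum_{i\in I}\int e_I\,dM_i$. For each interval $I$, w.o.p.*

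$$Q(I)=\sum_{i\in I}\zeta_i+\Xi(I)+nd(I)+O\big(\sqrt{nd(I)\log n}+\log n\big). \tag{A.6}$$

*For the pooled criterion this holds with $\zeta_i=W_i^{(0,1]}\varepsilon_i^2$ and $\Xi=0$.*

*Proof.* Let $\beta_I$ attain $d(I)$, and put $\eta=T-X^\top\beta_I$. Discard null directions and choose coordinates in which $E(XX^\top\mid Z\in I)$ is the identity. By (A3), $X$ and $\eta$ are bounded on $\{Z\in I\}$, uniformly in $I$.

Suppose $n|I|$ exceeds a large multiple of $\log n$. By (A.5), the weighted Gram matrix has eigenvalues at least $n|I|/2$, and $\sum_{i\in I}W_i^IX_i\eta_i=O(\sqrt{n|I|\log n})$. Hence $Q(I)=\sum_{i\in I}W_i^I\eta_i^2+O(\log n)$. For shorter $I$ the same holds, since both terms are $O(\log n)$.

On $\{Z\in I\}$, the function $\eta^2-\varepsilon^2$ has integral $d(I)$ and its square has integral at most $Kd(I)$. Apply (A.5) to it. This proves the pooled statement, and (A.2) applied to $\varepsilon^2$ then proves (A.6). ∎

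Within a regime $d(I)=0$, and the sums of the $\zeta_i$ cancel in $\Delta$. Thus w.o.p.

$$\Delta(x,y,z)=\mathbb M(g)+O(\log n),\qquad g(u,t)=e_I(t)-e_{I_k}(t)\ \text{ for }u\in I_k,\ k=1,2, \tag{A.7}$$

with $g=0$ for $u\notin I$. Since $P_Ie_I=P_{I_1}e_{I_1}+P_{I_2}e_{I_2}$, we have $\|g\|^2=\sigma^2(x,y,z)$.

For intervals $I'\subset I$, we have $|e_I-e_{I'}|\le KP_{I\setminus I'}/P_I$. Consequently

$$\Xi(I)-\Xi(I')=\mathbb M(g')\quad\text{with}\quad\|g'\|^2\le K|I\setminus I'|. \tag{A.8}$$

This includes the case of empty $I'$.

Finally, divide each regime into $2^{m_n}$ equal parts, where $m_n=\lceil3\log_2n\rceil$. Whp no cell of this grid contains two of the $Z_i$, and no $Z_i$ is a grid point. Any cut can then be moved by at most $n^{-3}$ to a grid point without crossing an observation, and this rounding can be done monotonically. It leaves $Q$ unchanged. We therefore take $\hat\pi$ on the grid and use the bounds above simultaneously for all grid intervals and triples.

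## Appendix B: Proofs of the main results

### B.1. Proof of Theorem 3.1

Part (1) follows from (A.7) and the central limit theorem.

For (2), it suffices to bound $\max|\Xi(I)|$ over grid intervals in a regime $J$. Let $I^{(k)}$ be the smallest union of level-$k$ dyadic cells containing $I$, so that $I^{(0)}=J$ and $I^{(m_n)}=I$. There are at most $4^k$ pairs $(I^{(k-1)},I^{(k)})$, and the members of a pair differ by length at most $2^{1-k}$. By (A.8) and Bernstein's maximal inequality,

$$E\max_I|\Xi(I)|\le K\sqrt n+K\sum_{k\le m_n}\big(\sqrt{nk2^{-k}}+k\big)\le K\sqrt n.$$

For (3), neutrality gives $P_I(e_I-e_J)=0$ $\nu$-almost everywhere for each initial subinterval $I$ of $J$. This expression is additive in $I$, so it vanishes for every subinterval. Hence $\|g\|=0$ in (A.7). ∎

### B.2. Proof of Theorem 3.2

**Lemma B.1.** *Let $\lambda_n=o(n)$, and use either criterion. Whp one can move $s$ cuts of $\hat\pi$, each by at most $K\log n/n$, to obtain a segmentation $\tilde\pi\supset\pi^*$ of size $\hat s$ such that*

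$$Q(\tilde\pi)+\lambda_n\sharp\tilde\pi\le Q(\pi)+\lambda_n\sharp\pi+K\log n\quad\text{for all admissible }\pi. \tag{B.1}$$

*Proof.* By (A.1) and (A.8), $|\Xi(I)|\le K\sqrt{n|I|\log n}+K\log n$. Sum (A.6) over at most $\sqrt n+1$ segments. Uniformly over admissible $\pi$,

$$Q(\pi)\ge\sum_i\zeta_i+\frac n2\sum_Id(I)-o(n), \tag{B.2}$$

whereas $Q(\pi^*)=\sum_i\zeta_i+o(n)$. Since $Q(\hat\pi)\le Q(\pi^*)+s\lambda_n$, condition (A3) shows that the cut $\hat a_j$ nearest to $a_j$ is within $o(1)$ of it. In particular the $\hat a_j$ are distinct.

Move each $\hat a_j$ to $a_j$, and put $u=\max_j|\hat a_j-a_j|$. At most $2s$ segments change, and they include all segments with $d(I)>0$. Compare each old segment with the new one through their intersection, using (A.8). Then (A.6) and (A3) give

$$0\ge Q(\hat\pi)-Q(\tilde\pi)\ge cnu-K\sqrt{nu\log n}-K\log n\ge\tfrac c2nu-K\log n .$$

Both assertions follow. ∎

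If $\hat s>s$, delete a false cut from $\tilde\pi$. Then (B.1) gives $\lambda_n\le\sup|\Delta|+K\log n$. Theorem 3.1 now yields the sufficiency statements for the recomputed weights. For the pooled criterion, Lemma A.2 gives $\sup|\Delta|\le K\log n$ whp, and the same argument applies.

For necessity, choose $j$ and $y$ with $\sigma=\sigma(a_{j-1},y,a_j)>0$. If $\hat s=s$, then $\tilde\pi=\pi^*$, and (B.1) gives

$$\Delta(a_{j-1},y,a_j)\le\lambda_n+K\log n. \tag{B.3}$$

Suppose $\lambda_n\le L\sqrt n$ along a subsequence. Along it, the probability of (B.3) has upper limit at most $\Phi(L/\sigma)<1$, where $\Phi$ is the standard normal distribution function. ∎

### B.3. Proof of Theorem 3.3

Fix $b\in(0,b_0)$ and an end. After a translation and possibly a reflection, the end is $0$ and the regime is $(0,L]$. Drop the subscripts $a$ and $n$, and put

$$\rho=n^{-b},\quad\rho_0=n^{-b/2},\quad\rho_1=n^{-b/8},\quad\theta=\rho_1^{\alpha/3},\quad\kappa(u)^2=\int\dot e(t)^2S(t|u)\,d\nu(t).$$

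For a triple $x<y<z$, write $\ell_1=y-x$, $\ell_2=z-y$, $\ell=z-x$ and $\mu=\min(\ell_1,\ell_2)$.

The *polygon* of a segmentation interpolates a path $B$ linearly at $0$ and at the cuts. Inserting $y$ between neighbours $x$ and $z$ increases the area under it by

$$A(x,y,z)=\tfrac12\big[\ell_2\{B(y)-B(x)\}-\ell_1\{B(z)-B(y)\}\big].$$

We first show that the gain from a cut is nearly this area.

**Lemma B.2.** *There is a coupling with a Brownian motion $B$ such that whp, for all $0\le x<y<z\le\rho_1$,*

$$\Big|\frac{\Delta(x,y,z)}{\kappa(0)\sqrt n}-A(x,y,z)\Big|\le\theta\ell\sqrt\mu+r,\qquad r=\frac{K_2\log n}{\kappa(0)\sqrt n}. \tag{B.4}$$

*The constant $K_2$ depends only on the model. The Brownian motions for different ends are independent.*

*Proof.* Compare $g$ in (A.7) with

$$g^0(u,t)=\frac{\kappa(0)}{2\kappa(u)}\,\dot e(t)\,\{\ell_21_{I_1}(u)-\ell_11_{I_2}(u)\},$$

noting that $\kappa(u)/\kappa(0)=1+O(\rho_1)$.

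Suppose $S(t|0)>\sqrt{\rho_1}$. Then $S(t|u)/S(t|0)=1+O(\sqrt{\rho_1})$ on $[0,\rho_1]$. Hence

$$\frac{P_{I_k}}{P_I}=\frac{\ell_k}\ell\{1+O(\sqrt{\rho_1})\},\qquad e_{I_2}-e_{I_1}=\frac\ell2\,\dot e+O\{\ell(\sqrt{\rho_1}+\omega_{\rho_1})\}.$$

So $|g-g^0|\le K\ell_2(\sqrt{\rho_1}+\omega_{\rho_1})$ on $I_1$, and the same bound with $\ell_1$ holds on $I_2$.

For the other $t$, we have $S(t|u)\le K\sqrt{\rho_1}$ and $|e_{I_2}-e_{I_1}|\le K\ell$. Both $\int g^2S\,du$, which is the integrand of (2.4), and $\int(g^0)^2S\,du$ are then at most $K\sqrt{\rho_1}\,\ell^2\mu$. Altogether,

$$\|g-g^0\|^2\le K\rho_1^\alpha\ell^2\mu. \tag{B.5}$$

Next, $\mathbb M(g^0)/\kappa(0)$ is the functional $A(x,y,z)$ evaluated at the path

$$\Gamma(u)=\sum_{0<Z_i\le u}\kappa(Z_i)^{-1}\int\dot e\,dM_i.$$

A binomial law with success probability $\epsilon$ is within $\epsilon$ in total variation of the Poisson law with the same mean (Barbour and Hall, 1984). So the observations within $\rho_1$ of the ends coincide whp with a Poisson process, whose restrictions to the different ends are independent. For that process, the increments of $\Gamma$ over cells of length $1/n$ are independent and centered, with variance one and bounded moments of every order.

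Sakhanenko (1985) showed that, for $p'>2$, independent centered variables $\xi_k$ can be coupled with independent centered normals $\xi_k'$ of the same variances so that

$$E\max_m\Big|\sum_{k\le m}(\xi_k-\xi_k')\Big|^{p'}\le K_{p'}\sum_kE|\xi_k|^{p'}.$$

Take $p'>16/b$. Oscillations within cells are $O(\log n)$ whp, so $\sup_{u\le\rho_1}|\Gamma(u)-\sqrt nB(u)|\le n^{b/16}$ whp. Since $\ell\le n^{-b/8}$, we get $\mathbb M(g^0)=\kappa(0)\sqrt n\,A+o(1)$ uniformly.

Together with (A.1), (A.7) and (B.5), this proves (B.4) on the grid. By Lévy's modulus of continuity, rounding changes $A$ and the bound by $O(n^{-1})$, which is absorbed in $r$. ∎

The next lemma shows that the segments near the end lie within the range of (B.4).

**Lemma B.3.** *Whp, if $\hat s<k_n$, every segment $(x,z]$ of $\tilde\pi$ with $0\le x\le\rho_0$ has $z\le\rho_1$.*

*Proof.* Put $f_z=e_{(0,z]}-e(\cdot|0)$, so that $|f_z|\le Kz$. The function $\|f_z\|_0/z$ is continuous and positive on $(0,L]$. By (A4) and dominated convergence, it tends to $\|\dot e\|_0/2$ as $z\downarrow0$. Hence $\|f_z\|_0\ge cz$.

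Let $\epsilon=(\log n)^{-4}$, and take a geometric net of $[\rho_1,L]$ starting at $\rho_1$, with ratio $1+\epsilon$. It has $O(\log^5n)$ points. Let $y_k=\rho_0(\log n)^{2k}$ for those $k\ge0$ with $y_k\le n^{-b/4}$. For a net point $z'$ and $k\ge1$, put

$$g^1(u,t)=f_{z'}(t)\,1\{y_{k-1}<u\le y_k\}.$$

Condition on the $Z_i$; whp each $(y_{k-1},y_k]$ contains at least $ny_k/2$ of them. The variables $\mathbb M(g^1)/z'$ are then independent over $k$. Each is a sum of independent bounded centered terms with variances bounded below. By the Berry–Esseen theorem, with probability at least $1/4$,

$$\mathbb M(g^1)\ge cz'\sqrt{ny_k}. \tag{B.6}$$

There are at least $c\log n/\log\log n$ values of $k$. So whp every net point satisfies (B.6) for some $k$.

Now let $x\le\rho_0$ and $z>\rho_1$. Let $z'$ be the last net point not exceeding $z$, let $y=y_k$ for any $k\ge1$, and let $g$ be as in (A.7). We claim that

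$$\|g-g^1\|^2\le Kyz^2(\log n)^{-2}. \tag{B.7}$$

Write $S_0=S(t|0)$. The Lipschitz condition gives $P_{(0,z]}\ge cS_0^2z$. So a subset of $(0,z]$ of length at most $\epsilon z$ carries at most a fraction $\chi=\min(1,K\epsilon/S_0^2)$ of $P_{(0,z]}$. This applies to $(0,y]$ and to $(z',z]$. Since $e(t|\cdot)$ oscillates by at most $Kz$ on $(0,z]$, we obtain three bounds.

- On $(y_{k-1},y]$, $|g-g^1|\le|e_{(x,z]}-e_{(0,z']}|+|e_{(x,y]}-e(\cdot|0)|\le Kz\chi$.
- On $(x,y_{k-1}]$, which has length at most $y(\log n)^{-2}$, $|g|\le Kz$.
- On $I_2$, $\int g^2S\,du\le Kz^2P_{I_1}^2/P_I\le Kz^2P_{I_1}\chi$.

Finally, $P_{I_1}\chi\le y(S_0+Ky)\chi\le Ky\sqrt\epsilon$. This proves (B.7).

Apply (A.1) to $g-g^1$ for all grid points $x,z$ and all $k$, and then choose $k$ to satisfy (B.6). We get

$$\Delta(x,y_k,z)\ge cz\sqrt{ny_k}-Kz\sqrt{ny_k/\log n}-K\log n\ge c\sqrt n\,\rho_0^{3/2}.$$

This is of larger order than $\sqrt n\,h^{3/2}=\max(\lambda_n,\log n)$. If $(x,z]$ were a segment of $\tilde\pi$, inserting $y_k$ would contradict (B.1). ∎

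From now on, $u\preceq w$ means $u\le(\log n)^Kw$, and $u\approx w$ means $u\preceq w\preceq u$. We write $u\ll w$ if $u\le\Theta^{-c}w$. Every positive power of $\Theta$ dominates all powers of $\log n$, and $\Theta=n^{o(1)}$.

Let $\hat B$ be the least concave majorant of $B$, let $V$ be its vertex set, and put $D=\hat B-B$. A *face* is an interval between consecutive vertices.

**Lemma B.4.** *Whp the following hold.*

- **(F1)** *The face containing $x\in[n^{-1},1]$ has endpoints and length $\approx x$. At a vertex $v$ in this range, the left and right slopes $\gamma^-,\gamma^+$ of $\hat B$ and their difference are all $\approx v^{-1/2}$.*
- **(F2)** *$D(x)\ge(\log n)^{-3}\operatorname{dist}(x,V)^{1/2}-n^{-2}$ on $[n^{-1},1]$.*
- **(F3)** *$|B(x)-B(y)|\le|x-y|^{1/2}\log n+n^{-2}$ on $[0,1]$.*

*Proof.* We use Theorems 2.1 and 2.2 of Groeneboom (1983); see also Ouaki and Pitman (2022, Section 2). The slopes of $\hat B$ form a Poisson process of intensity $d\gamma/\gamma$. Given the slopes, the face lengths are independent with laws $\chi_1^2/\gamma^2$. Given $\hat B$, the restrictions of $D$ to the faces are independent Brownian excursions.

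Whp there are at most $3\log n$ slopes in $[n^{-1},n]$. Union bounds show that whp their logarithms divide $[-\log n,\log n]$ into pieces of length between $(\log n)^{-2}$ and $2\log\log n$, and that their $\chi_1^2$ factors lie between $(\log n)^{-3}$ and $\log n$. The steeper faces have expected total length $n^{-2}/2$. So a face with slope $\gamma\in[n^{-1},n]$ has length and right endpoint $\approx\gamma^{-2}$. This gives (F1).

A standard excursion can be written as $(1-u)|B_3(u/(1-u))|$, with $B_3$ a three-dimensional Brownian motion. Also

$$P\Big(\inf_{u\ge u_0}|B_3(u)|\le\epsilon\sqrt{u_0}\Big)\le\epsilon\sqrt{u_0}\,E|B_3(u_0)|^{-1}\le\epsilon.$$

Hence, on a given dyadic interval in $[n^{-5},1/2]$, the excursion falls below $(\log n)^{-3}\sqrt u$ with probability $O(\log^{-3}n)$. Take a union bound over $O(\log n)$ dyadic intervals, both halves of the excursion and $O(\log n)$ faces. This gives (F2) at distance at least $n^{-4}$ from $V$. At smaller distances (F2) is trivial.

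Finally, (F3) follows from Lévy's modulus of continuity. ∎

We now argue deterministically on the events of Lemmas B.1–B.4. Divide the criterion (2.2) by $\kappa(0)\sqrt n$, and put $\tilde\lambda=\lambda_n/(\kappa(0)\sqrt n)$. After enlarging $K_2$, (B.1) says that *no admissible change of $\tilde\pi$ lowers the criterion by more than $r$.* Note that $\tilde\lambda+r\le Kh^{3/2}$. Call a vertex *central* if it lies in $[h\Theta^{1/2},\rho\Theta]$.

**Step 1: if $\hat s<k_n$, every central vertex has a cut nearby.** Suppose a central vertex $v$ lies inside a segment $(x,z]$. Lemma B.3 gives $z\le\rho_1$. By concavity of $\hat B$,

$$B(v)-B(x)\ge\gamma^-(v-x),\qquad B(z)-B(v)\le\gamma^+(z-v).$$

Hence $A(x,v,z)\ge\frac14\ell\mu(\gamma^--\gamma^+)$. Inserting $v$ is admissible, so (B.4) and (F1) give

$$\mu v^{-1/2}\preceq\theta\sqrt\mu+h^{3/2}/\mu .$$

Thus $\mu/v\preceq\theta^2+(h/v)^{3/4}\ll1$. There is therefore a cut within $\epsilon_1v$ of $v$, where $\epsilon_1=\Theta^{-c}$. By (F1), different vertices have different such cuts.

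Let $\Pi$ be the number of slopes of $\hat B$ in $[\rho^{-1/2},h^{-1/2}]$. It is Poisson with mean $\frac12\log(\rho/h)$. By (F1), a discrepancy between $\Pi$ and the number of vertices in $[h\Theta,\rho]$ can come only from slopes within a factor $\Theta$ of $\rho^{-1/2}$ or $h^{-1/2}$. Hence

$$\sharp(V\cap[h\Theta,\rho])=\Pi+O_p(\log\Theta). \tag{B.8}$$

Sum over the $2(s+1)$ ends, and note that $\log(\rho/h)\ge(1-b/b_0)\log(1/h)$. Taking $b$ small proves part (1).

For the remaining steps assume $\lambda_n\ge K_0\log n$ and $k_n=\lfloor\sqrt n\rfloor$, with $K_0$ so large that $\tilde\lambda\ge10r$. Then $\tilde\lambda=h^{3/2}/\kappa(0)$.

We first check that $\hat s<k_n$. Otherwise some false cut of $\tilde\pi$ has neighbours a distance $\ell\le3/\sqrt n$ apart. By (2.4) and (A4), $\|g\|^2\le K\ell^3$, so its gain is at most $K\log n$ by (A.1) and (A.7). Deleting it contradicts (B.1) when $K_0$ is large.

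**Step 2: deleting many cuts.** Suppose two cuts in $[0,\rho_1]$, a distance $\ell$ apart, have $k$ cuts between them. One of these $k$ has neighbours at most $2\ell/k$ apart. Delete it and repeat. By (B.4), the total rise in the normalized $Q$ equals the loss of polygon area, up to an error of at most

$$kr+\theta\sum_{i\ge1}(2\ell/i)^{3/2}\le kr+8\theta\ell^{3/2}. \tag{B.9}$$

**Step 3: no cut lies in the middle of a face.** Let $v<v'$ be consecutive central vertices, with nearby cuts $x,x'$ from Step 1. Let $F\ge0$ be the height above $B$ of the line extending $\hat B$ on this face. By (F1) and (F3), $F(x)$ and $F(x')$ are $\preceq\sqrt{\epsilon_1v}$. The area between the line and the chord from $x$ to $x'$ is thus $\preceq\epsilon_1^{1/2}v^{3/2}$.

Put $\epsilon_2=\sqrt{\epsilon_1}$, and suppose that $J'=((1+\epsilon_2)v,(1-\epsilon_2)v')$ contains a cut. By (F2), $F\succeq\sqrt{\epsilon_2v}$ at each cut in $J'$. In the trapezoidal rule these cuts have total weight at least $|J'|/2\approx v$. So the area between the line and the polygon over $[x,x']$ is $\succeq\epsilon_1^{1/4}v^{3/2}$.

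Deleting all $k\ge1$ cuts between $x$ and $x'$ therefore increases the polygon area by an amount $\succeq\epsilon_1^{1/4}v^{3/2}$. This exceeds $8\theta(x'-x)^{3/2}$, because $\theta$ is a negative power of $n$. By (B.9) the criterion falls by more than $k(\tilde\lambda-r)>r$, a contradiction.

**Step 4: each vertex has only one cut.** Let $v$ and both adjacent vertices be central. Suppose the cuts within $\epsilon_2v$ of $v$ are $x_1<\dots<x_k$, with $k\ge2$. Let $x_0$ and $x_{k+1}$ be the cuts just before and after them. By Steps 1 and 3, $x_1-x_0\approx x_{k+1}-x_k\approx v$. Put $w=\max(|x_1-v|,|x_k-v|)\ll v$.

Replace $x_1,\dots,x_k$ by the single cut $v$. Let $F$ now be the height above $B$ of a supporting line of $\hat B$ at $v$. Then $F\ge D$, $F(v)=0$, and $F(x_0),F(x_{k+1})\preceq\sqrt v$. By the trapezoidal rule, the polygon area increases by at least

$$\tfrac12(x_1-x_0)D(x_1)+\tfrac12(x_{k+1}-x_k)D(x_k)-\tfrac w2\{F(x_0)+F(x_{k+1})\}.$$

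By (F2) and $w\ll v$, this is at least $(\log n)^{-K}v\sqrt w-n^{-2}$.

To bound the approximation error, make the replacement in stages. Delete $x_2,\dots,x_{k-1}$ as in Step 2, delete $x_k$, insert $v$, and delete $x_1$. Omit the last two operations if $x_1=v$. Each of the last three operations has $\mu\le2w$ and $\ell\preceq v$. By (B.4) and (B.9), the total error is at most

$$(k+1)r+(\log n)^K\theta v\sqrt w.$$

The second term is smaller than $(\log n)^{-K}v\sqrt w$. The criterion therefore falls by at least $(k-1)\tilde\lambda-(k+1)r-n^{-2}>r$, a contradiction.

Steps 1, 3 and 4 prove part (2) for $\tilde\pi$. Undoing the rounding and the moves of Lemma B.1 gives it for $\hat\pi$, with $\epsilon_n=2\epsilon_2$.

**Step 5: few cuts lie below $h\Theta$.** Let $v_*$ be the last vertex below $h/\Theta$ and $v^*$ the first vertex above $h\Theta$. By Step 1, all segments meeting $(0,v^*]$ end at a point $\preceq h\Theta$. On this scale $\theta\ell^{3/2}=o(\tilde\lambda)$, so each insertion or deletion has error at most $\tilde\lambda/8$ in (B.4).

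Suppose a face in $[v_*,v^*]$ contains $k\ge3$ cuts in its interior. Insert its endpoints, if absent, and then delete those $k$ cuts. Inserting a vertex does not decrease the polygon area. Nor does replacing the polygon over a face by $\hat B$. The criterion therefore falls by at least

$$(k-2)\tilde\lambda-(k+2)\tilde\lambda/8>r,$$

a contradiction. The same argument applies to $(0,v_*)$, where by (F3) the loss of area is at most $2v_*\max_{[0,v_*]}|B|=o(\tilde\lambda)$.

By (F1) and the Poisson law of the slopes, $[v_*,v^*]$ contains $O_p(\log\Theta)$ faces. Hence $[0,h\Theta]$ contains $O_p(\log\Theta)$ cuts. Part (2) and (B.8) now give part (3), since $\log\Theta=(\log\log n)^2$ and $\frac12\log(\rho/h)=\frac16\log(n^{1-3b}/\lambda_n^2)$. This mean is at least $c\log n$, so the normal limit follows. ∎

### B.4. Proof of Corollary 3.4

By (B.2), whp $Q(\pi)>0$ for all admissible $\pi$. Also $Q(\pi)\le Kn$, because the weights in a segment sum to at most $n_I$.

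Let $\pi_B$ minimize (2.3). Since $\log u\le\log u_0+(u-u_0)/u_0$, it also minimizes (2.2) with the data-dependent penalty

$$\hat\lambda=q\,Q(\pi_B)\,n^{-1}\log n\in(0,K\log n].$$

Lemma B.1, inequality (B.3) and the proof of Theorem 3.3(1) use only an upper bound on the penalty, on events that do not otherwise depend on it. They therefore apply to $\hat\lambda$. The first assertion follows from (B.3) and Theorem 3.1(1). The second follows from Theorem 3.3(1), because now $\log(1/h_n)=(1/3-o(1))\log n$. ∎
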